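# The Error Floor of Square-Root Estimators for Compressive Recovery of Point Sources under Poisson Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine limits on the accuracy of the variance-stabilized estimators VST-1 and VST-2 of Rajwade and Gurumoorthy. Consider $N$ on–off masks, $m\ge N+2$ pixels and total intensity $I$. On images made of two point sources, VST-2 has worst-case $\ell_2$ error at least of order $\min(I,N)$, for all masks and all convex penalties. This contradicts the $N$-independent bound stated for it. We then let an arbitrary function of the counts replace their square root in VST-2. For $I\ge 12N\log N$ and an $\ell_1$ penalty in the pixel or Haar basis, the error is still at least of order $N/\log N$, and a fixed Anscombe-type offset leaves it at least $N^{1-o(1)}$. Without an offset these bounds are sharp in that intensity range, for a fixed number of point sources and random masks with $\log m\le\sqrt N$. The best error is then of order $\sqrt I+N$ for VST-2, and of order $\sqrt I+N/\log N$ over all transforms. We give an explicit transform that attains the second rate.

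*Keywords:* Compressed sensing, Poisson noise, Variance stabilization transform, Lower bounds, Band-limited approximation

## 1. Introduction

In photon-limited compressed sensing (CS), a non-negative image $x\in\mathbb R^m$ is viewed through $N<m$ on–off masks, as in the single-pixel camera [2]. With the flux-preserving normalization of [3], the measurements are independent counts

$$y_i\sim\text{Poisson}(\Phi^i x),\qquad \Phi=B/N,\qquad B\in\{0,1\}^{N\times m},\tag{1}$$

where $\Phi^i$ is the $i$th row of $\Phi$. The intensity of the image is $I=\|x\|_1$.

The square root of a Poisson variable with a large mean has nearly constant variance [4]. This variance stabilization transform (VST) has been used in deconvolution [5] and in CS [6]. Rajwade and Gurumoorthy [1] base two $\ell_1$-penalized estimators on it, VST-1 and VST-2. For images that are $s$-sparse in an orthonormal basis, they state the bound

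$$\|\hat x-x\|_2^2/I^2\le C\,s(\log m)^2/I,\tag{2}$$

and emphasize that it does not depend on $N$. For VST-1 they assume lower bounds on $I$ and on every $\Phi^ix$. For VST-2 they assume neither. Lower bounds on the error are the first of their open directions.

The difficulty appears when a faint point source accompanies a bright one. Masks that block the bright source produce small counts, however large $I$ is. If such a count has a small mean $a$, its square root has mean close to $a$, whereas the estimator compares it with $\sqrt a$. This discrepancy has the same sign on all these masks and does not average out. The customary remedy is to change the transform.

**Problem statement:** We ask how large the resulting error is, and how far it can be reduced by the best possible transform of the counts.

**Contributions:** The lower bounds below hold for every mask matrix with $m\ge N+2$, and use images with two non-zero pixels.

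1. VST-2 has error at least $\min(I,N)/2000$ with any convex penalty, so Eqn. 2 fails for it. In the pixel and Haar bases, VST-1 and the classical variants of both estimators also have error at least of order $N$, once $I/N$ exceeds a constant (Theorem 3).
2. In those bases, for $I\ge12N\log N$, no transform of the counts brings the error of VST-2 below order $N/\log N$. The transform may depend on $N$, $I$ and the masks, and need not satisfy any moment or monotonicity condition. With a fixed offset in the model, the lower bound is $N^{1-o(1)}$ (Theorem 5).
3. In the same setting without an offset, for a fixed number of point sources and random masks with $\log m\le\sqrt N$, the exact orders are $\sqrt I+N$ for VST-2 and $\sqrt I+N/\log N$ for the best transform (Theorem 8).
4. The floor comes from taking the square root of the *predicted* means. If that function is changed, Eqn. 2 holds with a single logarithm, for $I\ge N$ and under standard conditions on the matrix (Proposition 9).

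Sec. 2 states the results, and Sec. 2.4 compares them with earlier work. Sec. 3 concludes. All proofs are in the supplemental material that follows. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $m,\ N$ | Numbers of pixels and of measurements |
| $I,\ \Lambda$ | Intensity, and $\Lambda=I/N$ |
| $\mathcal S$ | Non-negative images of intensity $I$ |
| $\mathcal X_k$ | Images in $\mathcal S$ with at most $k$ non-zero pixels |
| $\lambda_i,\ \hat\lambda_i$ | $\Phi^ix$ and $\Phi^i\hat x$ |
| $\Psi,\ \rho$ | Orthonormal basis and regularization parameter |
| $T,\ c$ | Transform of the counts and offset in the model |

Table 1: Glossary of symbols

## 2. Theory

### 2.1. The Estimators

For a function $T:\mathbb Z_{\ge0}\to\mathbb R$ and an offset $c\ge0$, define

$$L_1(x)=\sum_{i}\Big(T(y_i)-\sqrt{\Phi^ix+c}\Big)^2,\qquad L_2(x)=\sum_{i}\Big(2(\Phi^ix+c)^{3/2}-3T(y_i)\,\Phi^ix\Big).$$

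For $p\in\{1,2\}$, the estimator VST-$p(T,c)$ is any choice of

$$\hat x\in\operatorname*{argmin}_{x\in\mathcal S}\ L_p(x)+\rho\|\Psi^Tx\|_1 .\tag{3}$$

The parameter $\rho\ge0$ may depend on $B$, $\Psi$ and $I$, but not on the counts.

The choice $T(y)=\sqrt y$, $c=0$ gives VST-1 and VST-2 of [1]. For VST-2 this follows from the identity

$$(\sqrt y-\sqrt\lambda)^2(2\sqrt\lambda+\sqrt y)=2\lambda^{3/2}-3\sqrt y\,\lambda+y^{3/2}.$$

The Anscombe fidelity term of [5, 6] is, up to scaling, $L_1$ with $T(y)=\sqrt{y+3/8}$ and $c=3/8$.

### 2.2. Preliminaries

**Definition D1:** The worst-case error of an estimator on $k$ point sources is

$$\mathcal E_k=\inf\{r:\ P_x(\|\hat x-x\|_2\le r)\ge0.9\ \text{ for all }x\in\mathcal X_k\}.\ \blacksquare$$

**Definition D2:** A basis $\Psi$ is *flat* if, within each column, all non-zero entries have the same absolute value. ■

The pixel basis and the Haar bases in one or more dimensions are flat. An image in $\mathcal X_2$ has at most $2\log_2m+1$ non-zero coefficients in the one-dimensional Haar basis.

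**Definition D3:** A mask matrix with $m>k$ columns is *$k$-balanced* if, on any $k+1$ distinct columns, each pattern in $\{0,1\}^{k+1}$ occurs in at least $2^{-k-2}N$ rows. ■

The matrix in [1] has independent fair entries. By the Chernoff bound, it is $k$-balanced with probability at least $1-(2m)^{k+1}\exp(-2^{-k-4}N)$.

We use the following standard facts.

**Lemma L1:** Let $Y\sim\text{Poisson}(\lambda)$.

(i) $0\le\sqrt\lambda-E\sqrt Y\le\min\{\sqrt\lambda,\,1/(2\sqrt\lambda)\}$ and $E(\sqrt Y-\sqrt\lambda)^2\le1$.

(ii) $P(|\sqrt Y-\sqrt\lambda|\ge t)\le2e^{-t^2}$ for $t\ge0$.

(iii) If $E\,T(Y)^2<\infty$ for all $\lambda$, then $h(\lambda)=E\,T(Y)$ extends to an entire function, and $\operatorname{Var}T(Y)=\sum_{j\ge1}\lambda^jh^{(j)}(\lambda)^2/j!$.

(iv) For independent centered variables $Z_1,\dots,Z_N$,
$$E\max_{j\le m}\Big|\sum_iB_{ij}Z_i\Big|\le2\Big(2\log(2m)\sum_iEZ_i^2\Big)^{1/2}.\ \blacksquare$$

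Part (i) follows from Jensen's inequality and the bounds $\sqrt u\ge1+\frac{u-1}2-\frac{(u-1)^2}2$ and $|\sqrt u-1|\le|u-1|$. Part (ii) is the Chernoff bound combined with $u\log(u/\lambda)-u+\lambda\ge(\sqrt u-\sqrt\lambda)^2$. Part (iii) is Parseval's identity for the Poisson–Charlier polynomials [20]. Part (iv) follows from symmetrization and the sub-Gaussian maximal inequality [21].

### 2.3. Lower and Upper Bounds

#### 2.3.1. Fixed transforms

Suppose that $m\ge N+2$. Column sums of $B$ take at most $N+1$ values, so two columns have the same sum. Label their pixels 1 and 2. The sets

$$\mathcal D=\{i:B_{i1}=0,\ B_{i2}=1\},\qquad\mathcal D'=\{i:B_{i1}=1,\ B_{i2}=0\}$$

then have a common size $n\le N/2$. All our lower bounds use the images

$$x_a=N\big((\Lambda-a)e_1+a\,e_2\big),\qquad0\le a\le\Lambda .$$

The counts have mean $a$ on $\mathcal D$ and mean $\Lambda-a$ on $\mathcal D'$. The other means do not depend on $a$.

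For $\epsilon>0$, let $G_a$ be the event $\|\hat x-x_a\|_2\le\epsilon N/2$. We call an estimator *$\epsilon$-accurate* if $P_{x_a}(G_a)\ge0.9$ for all $a$. An estimator that is not $\epsilon$-accurate has $\mathcal E_2\ge\epsilon N/2$.

**Lemma 1:** If any estimator is $\epsilon$-accurate with $\epsilon\le\Lambda/2$, then $n\epsilon^2\ge\Lambda/4$. In particular, every estimator has $\mathcal E_2\ge\sqrt{I/8}$ when $I\ge2$. ■

The next lemma reduces Eqn. 3 to one scalar equation. Define the scores

$$S_2(y,\lambda)=T(y)-\sqrt{\lambda+c},\qquad S_1(y,\lambda)=S_2(y,\lambda)/\sqrt{\lambda+c}.$$

**Lemma 2:** Let $\hat x\in\mathcal S$. On $G_a$, we have $|\hat\lambda_i-\Phi^ix_a|\le\epsilon$ for all $i$. Suppose further that $\hat x$ is VST-$p(T,c)$ with a flat basis, that $n\ge1$, and that $3\epsilon\le a\le\Lambda/4$. Then on $G_a$,

$$\frac1n\sum_{i\in\mathcal D}S_p(y_i,\hat\lambda_i)-\frac1n\sum_{i\in\mathcal D'}S_p(y_i,\hat\lambda_i)=\kappa,\tag{4}$$

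where $\kappa$ depends neither on $a$ nor on the counts. ■

**Theorem 3:** Let $B$ be any mask matrix with $m\ge N+2$.

(a) Consider VST-2, with its penalty replaced by any continuous convex function on $\mathcal S$ that does not depend on the counts. For every $I>0$,
$$\mathcal E_2\ge\min(I,N)/2000.$$

(b) Fix $p\in\{1,2\}$, $c\ge0$ and a transform with $T(y)-\sqrt y\to0$ as $y\to\infty$. There are $\gamma,C>0$, depending only on $p,T,c$, such that VST-$p(T,c)$ has $\mathcal E_2\ge\gamma N$ for every flat basis, every $\rho\ge0$ and every $I\ge CN$. ■

Part (a) covers every basis and also total variation penalties. Part (b) covers the Anscombe transform, the mean-matching transform $\sqrt{y+1/4}$ of [10], and the Freeman–Tukey transform $(\sqrt y+\sqrt{y+1})/2$.

#### 2.3.2. Arbitrary transforms

A transform designed for the given $N$ and $I$ escapes Theorem 3(b). We show that any accurate transform yields a bounded analytic approximation to the square root. The following lemma limits the quality of such approximations.

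**Lemma 4:** There are absolute constants $\gamma,C>0$ with the following property. Let $K\ge4$ and $0\le c\le K/2$. Let $f$ be analytic near the disc $|z|\le2K$, real on the real axis, and bounded in modulus by $e^{8K}$ on the disc. Then

$$\max_{0\le a\le K}|f(a)-\sqrt{a+c}|\ge\gamma K^{-1/2}e^{-C\sqrt{cK}}.\ \blacksquare$$

**Theorem 5:** There are absolute constants $\gamma,C>0$ with the following property. Let $N\ge55$, $m\ge N+2$, $I\ge12N\log N$ and $0\le c\le\frac14\log N$. For every mask matrix, every flat basis, every $\rho\ge0$ and every function $T:\mathbb Z_{\ge0}\to\mathbb R$, the estimator VST-2$(T,c)$ satisfies

$$\mathcal E_2\ge\gamma\,\frac{N}{\log N}\,\exp\big(-C\sqrt{c\log N}\big).\ \blacksquare$$

#### 2.3.3. A transform of optimal order

The logarithm in Theorem 5 can actually be gained. For $\sigma\ge1$, define

$$T_\sigma(y)=\frac2{\pi\sigma}\sum_{j=0}^{y}\frac{(-1)^{j-1}\sigma^{2j}}{(2j)!\,(2j-1)}\cdot\frac{y!}{(y-j)!}.\tag{5}$$

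As a function of $w=\sqrt\lambda$, the mean of $T_\sigma(Y)$ is $|w|$ with all frequencies above $\sigma$ removed. Raising $\sigma$ lowers the bias, at the price of a large variance at small counts.

**Lemma 6:** Let $\beta=\sigma^{-2}$ and $V=Ce^{2\sigma^2}$, for a suitable absolute constant $C\ge1$. Then $T=T_\sigma$ satisfies, for all $\lambda\ge0$,

$$|E\,T(Y)-\sqrt\lambda|\le\frac{3\beta}{\sqrt{\lambda+\beta}},\qquad\operatorname{Var}T(Y)\le2+\frac V{1+\lambda}.\ \blacksquare\tag{6}$$

**Lemma 7:** Let $k\ge2$ and let $B$ be $k$-balanced. Suppose that $T$ satisfies Eqn. 6 with $0<\beta\le1\le V$. Then VST-2$(T,0)$ with $\rho=0$ satisfies, for every $I>0$,

$$\mathcal E_k\le C_k\big(\beta N+\sqrt I+\sqrt{VN}+V\log m\big),$$

where $C_k$ depends only on $k$. ■

No penalty is needed here, because the constraint $x\in\mathcal S$ already favours sparsity in the pixel basis.

**Theorem 8:** Let $k\ge2$, $N\ge55$, $N+2\le m\le e^{\sqrt N}$ and $I\ge12N\log N$. Let $B$ be $k$-balanced and let $\Psi$ be flat. Then, up to factors depending only on $k$,

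$$\inf_\rho\ \mathcal E_k(\text{VST-2})\asymp\sqrt I+N,\qquad\inf_{\rho,\,T}\ \mathcal E_k(\text{VST-2}(T,0))\asymp\sqrt I+\frac N{\log N}.$$

The second order is attained by $\rho=0$ and $T=T_\sigma$ with $\sigma^2=1+\frac18\log N$. ■

#### 2.3.4. Changing the model

Let $h_0(\lambda)=E\sqrt Y$ for $Y\sim\text{Poisson}(\lambda)$, and set

$$L_3(x)=\sum_i\Big(\int_0^{\Phi^ix}h_0(u)\,du-\sqrt{y_i}\,\Phi^ix\Big).$$

This fidelity term is convex, and its gradient is finite at zero means, as for VST-2. Its gradient at the true image also has mean zero. Write $\tilde A=(2B-\mathbf 1_{N\times m})\Psi/\sqrt N$.

**Proposition 9:** Let $\Psi$ be any orthonormal basis, and let $x\in\mathcal S$ have $s$-sparse coefficients. Suppose that the columns of $\tilde A$ have norm at most 2. Suppose also that $\|\tilde AD\|_2^2\ge\gamma_s\|D\|_2^2$, with $\gamma_s>0$, whenever $\|D_{S^c}\|_1\le3\|D_S\|_1$ for some $|S|\le s$. Use $L_3$ in Eqn. 3 with $\rho=C_0\sqrt{(\log m)/N}$, where $C_0$ is a suitable absolute constant. With probability at least $1-2/m$,

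$$\|\hat x-x\|_2\le12\,C_0\,\gamma_s^{-1}\sqrt{(I+N)\,s\log m}.\ \blacksquare$$

### 2.4. Discussion and Comparisons with Previous Work

1. *The bound stated for VST-2:* Take the Haar basis, random masks, $N=\lfloor\sqrt m\rfloor$, $s=2\log_2m+1$ and $I=N^{3/2}$. The restricted eigenvalue condition holds with high probability [8]. Eqn. 2 would give a squared relative error $O(N^{-3/2}\log^3N)$ with probability tending to one. By Theorem 3(a), for some $s$-sparse image this error is at least of order $N^{-1}$ with probability above $0.1$. Hence [1, Theorem 6] is false when its constant is independent of $N$, as [1, Sec. 2.4] takes it to be.

2. *The bound stated for VST-1:* Our images have some means equal to zero, so they do not contradict [1, Theorem 3]. Our Theorem 3(b) shows that its hypothesis on the individual means cannot simply be dropped, even when $I$ is far larger than $N\log N$.

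3. *Photon requirements:* In the setting of Theorem 8, VST-2 reaches the unavoidable order $\sqrt I$ exactly when $I\gtrsim N^2$. The best transform lowers this to $I\gtrsim N^2/\log^2N$. Below these thresholds, the worst-case error grows with the number of masks.

4. *Minimax bounds:* Jiang, Raskutti and Willett [7] and Li and Raskutti [8] prove lower bounds for all estimators. For sparse signals at high intensity, the squared relative error in [7] is of order $s\log(m/s)/I$. LASSO-type upper bounds appear in [8, 9]. These minimax rates do not grow with $N$, so they cannot detect the floor. In the example of item 1, Proposition 9 gives error $O(N^{3/4}\log N)$, while Theorem 5 gives at least order $N/\log N$ for every transform.

5. *Known bias effects:* The bias of the square root is classical [4, 10], and so is the sensitivity of Hellinger fits to empty cells [13]. For $\chi^2$ fits of Poisson spectra, Humphrey, Liu and Buote [11] observed that the bias matters unless the number of bins is well below the square root of the total count; see also [12]. Theorem 3 proves a threshold of this kind for penalized compressive recovery. We know of no earlier counterpart of Theorems 5 and 8.

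6. *Non-smooth functionals:* Gaining a logarithm by unbiased estimation of a smooth approximant is an idea of Lepski, Nemirovski and Spokoiny [14], developed in [15, 16, 17]. In particular, [16] treats sums of square roots of probabilities. Eqn. 5 applies this idea. Lemma 4 is a variant of Bernstein's lower bound for approximating $|w|$, and maximum principles were used for related statistical bounds in [19]. The lower bounds in [14–17] rely on many independent unknown parameters. Our family $x_a$ has one parameter, which is easy to estimate, so those bounds do not apply. We use Eqn. 4 and a characteristic function argument instead.

7. *The matched model:* Using the exact mean $h_0$ follows the exact unbiased inverse of Mäkitalo and Foi [18]. The proof of Proposition 9 is the usual LASSO argument [22], and its rate is not new. It shows that a convex loss, a bounded gradient and a parameter $\rho$ independent of $I$ are compatible with Eqn. 2 for $I\ge N$.

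8. *Limitations:* The lower bounds use masks that block pixels completely and images without background. They say nothing about images sparse in the cosine basis. For $c>0$ we prove no matching upper bound. The constants are not optimized, and we make no claim that $T_\sigma$ helps at practical values of $N$.

## 3. Conclusion

On point sources viewed through on–off masks, VST-1 and VST-2 have an error floor proportional to the number of measurements. In the setting of Theorem 8, redesigning the transform in VST-2 lowers this floor by a factor of order $\log N$ and no more.

Three questions remain: (1) the exact gain from a positive offset, (2) the sharp dependence on the number of sources, and (3) the analogue of Theorem 5 for VST-1.

## Supplemental Material: Proofs

### Proof of Lemma 1

The images $x_{\Lambda/2}$ and $x_{\Lambda/2+\epsilon}$ are at distance $\sqrt2\,\epsilon N$, so their accuracy events are disjoint. The two laws of the counts therefore have total variation distance at least $0.8$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1.28$.

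Since $\text{KL}(\text{Poisson}(u)\,\|\,\text{Poisson}(v))\le(u-v)^2/v$, the divergence is at most $4n\epsilon^2/\Lambda$. This proves the first claim.

If $I\ge2$ and $\mathcal E_2<\sqrt{I/8}$, the estimator is $\epsilon$-accurate for some $\epsilon<\sqrt{I/2}/N\le\Lambda/2$. Then $n\le N/2$ gives $n\epsilon^2<\Lambda/4$, a contradiction. ■

### Proof of Lemma 2

The vector $\Delta=(\hat x-x_a)/N$ sums to zero, and only its first two entries can be negative. Its positive and negative parts therefore have the same $\ell_1$ norm, which on $G_a$ is at most $\sqrt2\|\Delta\|_2\le\epsilon$. So the sum of any subset of its entries is at most $\epsilon$ in absolute value. This gives the first claim.

Now let $3\epsilon\le a\le\Lambda/4$. On $G_a$,

$$\hat x_1\ge\tfrac23I>\sum_{j\ge2}\hat x_j,\qquad\hat x_2\ge2\epsilon N>\sum_{j\ge3}\hat x_j .$$

Let $\psi$ be a column of $\Psi$. By flatness, there are three cases.

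- If $\psi_1\ne0$, then $\psi^T\hat x$ is non-zero and has the sign of $\psi_1$.
- If $\psi_1=0\ne\psi_2$, then $\psi^T\hat x$ is non-zero and has the sign of $\psi_2$.
- If $\psi_1=\psi_2=0$, then moving along $e_2-e_1$ does not change $\psi^T\hat x$.

Hence the penalty is differentiable at $\hat x$ along $e_2-e_1$, with a derivative determined by $\rho$ and $\Psi$.

Small moves in both directions stay in $\mathcal S$. They change only the means in $\mathcal D\cup\mathcal D'$, which are positive. So the derivative of the objective along $e_2-e_1$ exists and vanishes. The $i$th summands of $L_1$ and $L_2$ have derivatives $-S_1$ and $-3S_2$ with respect to the $i$th mean. This gives Eqn. 4. ■

### Proof of Theorem 3

**(a)** Let $a=\min(1,\Lambda)/100$ and $\epsilon=a/10$. Suppose that the estimator is $\epsilon$-accurate. Then $n\ge1$ by Lemma 1.

Couple counts $y$ from $x_0$ with counts $y'$ from $x_a$, so that $|y_i-y_i'|\sim\text{Poisson}(a)$ on $\mathcal D\cup\mathcal D'$ and $y_i=y_i'$ elsewhere. For integers, $|\sqrt{y_i}-\sqrt{y_i'}|\le|y_i-y_i'|$. By Markov's inequality,

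$$\sum_i\big|\sqrt{y_i}-\sqrt{y'_i}\big|\le4na$$

with probability at least $1/2$. Choose an outcome where this holds and both estimates $\hat x,\hat x'$ are accurate.

Let $R$ be the penalty. Optimality of $\hat x$ gives

$$\nabla L_2(\hat x)^T(\hat x'-\hat x)+R(\hat x')-R(\hat x)\ge0.$$

Adding the corresponding inequality for $\hat x'$ cancels the penalty:

$$\sum_i\Big(\sqrt{\hat\lambda_i'}-\sqrt{\hat\lambda_i}\Big)(\hat\lambda_i'-\hat\lambda_i)\le\sum_i\big(\sqrt{y_i'}-\sqrt{y_i}\big)(\hat\lambda_i'-\hat\lambda_i).$$

Every term on the left is non-negative. On $\mathcal D$, Lemma 2 gives $\hat\lambda_i'\ge0.9a$ and $\hat\lambda_i\le0.1a$. So the left side is at least $0.8(\sqrt{0.9}-\sqrt{0.1})\,na^{3/2}>0.5\,na^{3/2}$.

For all $i$ we have $|\hat\lambda'_i-\hat\lambda_i|\le1.2a$. So the right side is at most $4.8\,na^2\le0.48\,na^{3/2}$. This contradiction gives $\mathcal E_2\ge\epsilon N/2=\min(I,N)/2000$.

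**(b)** Constants here depend only on $p,T,c$. Let $b(\lambda)=E\,S_p(Y,\lambda)$ for $Y\sim\text{Poisson}(\lambda)$ and $\lambda>0$. By Lemma L1(i), $b(\lambda)\to0$ as $\lambda\to\infty$.

The function $b$ is not identically zero. Otherwise the entire function $h(\lambda)=E\,T(Y)$ would satisfy $h(z)^2=z+c$ on $\mathbb C$, and a square cannot have a simple zero. Fix $a_0>0$ with $b_0=|b(a_0)|>0$. Fix $a_1>a_0$ such that $|b|\le b_0/8$ on $[a_1,\infty)$.

Let $\Lambda\ge4a_1$, and suppose that the estimator is $\epsilon$-accurate with $\epsilon\le a_0/3$. For $\lambda\ge a_0$ and $|\hat\lambda-\lambda|\le\epsilon$,

$$E\,S_p(Y,\lambda)^2\le C,\qquad|S_p(y,\hat\lambda)-S_p(y,\lambda)|\le C\epsilon\,\big(1+|S_p(y,\lambda)|\big).$$

Take $a\in\{a_0,a_1\}$. By the Chebyshev and Markov inequalities, the following hold on both $\mathcal D$ and $\mathcal D'$ with probability at least $1/2$:

- the average of $S_p(y_i,\lambda_i)$ is within $Cn^{-1/2}$ of its mean;
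- the average of $|S_p(y_i,\lambda_i)|$ is at most $C$.

This event meets $G_a$. Lemma 1 gives $n^{-1/2}\le C\epsilon$. So Eqn. 4 implies

$$|b(a)-b(\Lambda-a)-\kappa|\le C\epsilon,\qquad a\in\{a_0,a_1\}.$$

Subtracting the two cases gives $5b_0/8\le2C\epsilon$. Thus $\epsilon$ is bounded below by a positive constant. ■

### Proof of Lemma 4

Call the maximum $\delta$. We may assume that $\delta\le K^{-1/2}$. Put $v=\sqrt{c+1/K}$, so that $K^{-1/2}\le v\le\frac34\sqrt K$. With $\mu=288$, consider

$$U(w)=\frac{f(w^2)^2-w^2-c}{w+\mathrm iv}\,\exp\big(2\mathrm i\mu\sqrt K\,w-\mu w^2\big)$$

on the rectangle $|\operatorname{Re}w|\le\sqrt K$, $0\le\operatorname{Im}w\le\sqrt K$. It is analytic there. At $w=\alpha+\mathrm i\tau$, the exponential has modulus

$$\exp\big(\mu(\sqrt K-\tau)^2-\mu K-\mu\alpha^2\big).$$

On the bottom side, the numerator is at most $\delta(2\sqrt{w^2+c}+\delta)\le3\delta|w+\mathrm iv|$ in modulus. So $|U|\le3\delta$ there.

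On the other three sides, the numerator is at most $2e^{16K}$, the denominator is at least $K^{-1/2}$, and the exponential is at most $e^{-\mu K}$. So $|U|\le2\sqrt K\,e^{(16-\mu)K}$ there.

At $w=\mathrm iv$, the numerator equals $f(-v^2)^2+1/K$. This is at least $1/K$, because $f(-v^2)$ is real. Hence

$$|U(\mathrm iv)|\ge\frac{e^{\mu(\sqrt K-v)^2-\mu K}}{2vK}\ge\frac{e^{(18-\mu)K}}{2K^{3/2}}>2\sqrt K\,e^{(16-\mu)K}.$$

By the maximum principle, the bottom side must supply the bound, so

$$3\delta\ge|U(\mathrm iv)|\ge\frac{e^{-2\mu v\sqrt K}}{2vK}\ge\frac{e^{-(2\mu+1)v\sqrt K}}{2\sqrt K}.$$

The lemma follows from $v\sqrt K\le\sqrt{cK}+1$. ■

### Proof of Theorem 5

Let $K=\log N\ge4$. It suffices to prove that $\epsilon$-accuracy with $\epsilon\le1/K$ forces $\epsilon\ge\gamma K^{-1}e^{-C\sqrt{cK}}$. For such an $\epsilon$, Lemma 1 gives $n\epsilon^2\ge3K$. Let $J=[3\epsilon,3\epsilon+K]$. Since $3\epsilon\le K/4$, Lemma 2 applies to every $a\in J$.

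*Step 1: a concentrated average.* Pair the rows of $\mathcal D$ with those of $\mathcal D'$. For a pair $(i,i')$, put

$$W=T(y_i)-T(y_{i'})-\kappa+\sqrt{\Lambda+c}.$$

This gives $n$ independent, identically distributed variables. Let $\overline W$ be their average. Define

$$q(a)=\sqrt{\Lambda+c}-\sqrt{\Lambda+c-a},\qquad g(a)=\sqrt{a+c}+q(a).$$

Lemma 2 and the bound $|\sqrt u-\sqrt{u'}|\le\sqrt{|u-u'|}$ give

$$P_{x_a}\big(|\overline W-g(a)|\le2\sqrt\epsilon\big)\ge0.9,\qquad a\in J.$$

*Step 2: a bounded statistic.* Let $\phi_a$ be the characteristic function of $W$, and put $t_0=1/(10\sqrt\epsilon)$. For $0\le t\le t_0$, define $\chi(t)=\phi_a(t/n)e^{-\mathrm itg(a)/n}$. By Step 1,

$$|\chi(t)^n-1|=\big|Ee^{\mathrm it(\overline W-g(a))}-1\big|\le2t\sqrt\epsilon+0.2\le0.4 .$$

The principal logarithm of $\chi(t)^n$ is therefore continuous and has modulus at most 1. The ratio of $\chi(t)$ to $\exp(n^{-1}\operatorname{Log}\chi(t)^n)$ is an $n$th root of unity. It is continuous in $t$ and equals 1 at $t=0$, so it equals 1 throughout. Thus

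$$\phi_a(t_0/n)=e^{\ell/n},\qquad|\ell-\mathrm it_0g(a)|\le1 .$$

On $J$ we have $0\le g(a)\le2\sqrt{a+c}\le3\sqrt K$. So $|\ell|\le1+0.3\sqrt{K/\epsilon}\le\sqrt{K/\epsilon}$, and $|\ell|^2/n\le K/(n\epsilon)\le1$. Since $|e^u-1-u|\le|u|^2$ for $|u|\le1$, we get $|n(e^{\ell/n}-1)-\ell|\le1$.

Now take imaginary parts. The function

$$F(a)=\frac n{t_0}\,E_{x_a}\sin(t_0W/n)-q(a)$$

satisfies

$$|F(a)-\sqrt{a+c}|\le2/t_0=20\sqrt\epsilon,\qquad a\in J.\tag{7}$$

*Step 3: analytic continuation.* The expectation in $F$ is the value at $z=a$ of

$$e^{-\Lambda}\sum_{j,l\ge0}\frac{z^j(\Lambda-z)^l}{j!\,l!}\,s_{jl},$$

where the numbers $s_{jl}\in[-1,1]$ do not depend on $a$. This series is entire and real on the real axis. Its modulus is at most $e^{|z|+|\Lambda-z|-\Lambda}\le e^{2|z|}$.

The function $q$ is analytic for $|z|<\Lambda$, is real for real $z$ there, and satisfies $|q(z)|\le|z|/\sqrt\Lambda$. Since $\Lambda\ge12K$ and $n/t_0\le5N$,

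$$|F(z)|\le5N\cdot N^6+\sqrt K\le e^{8K}\qquad\text{for }|z|\le3K.$$

Apply Lemma 4 to $f(z)=F(z+3\epsilon)$, with offset $c+3\epsilon\le K/2$. By Eqn. 7 and $\epsilon K\le1$,

$$20\sqrt\epsilon\ge\gamma K^{-1/2}\exp\big(-C\sqrt{cK}-C\sqrt3\big).$$

Squaring and renaming the constants completes the proof. ■

### Proof of Lemma 6

The $j$th factorial moment of $Y$ is $\lambda^j$. By absolute convergence, $E\,T_\sigma(Y)=h(\lambda)$, where

$$h(z)=\frac2{\pi\sigma}\sum_{j\ge0}\frac{(-1)^{j-1}(\sigma^2z)^j}{(2j)!\,(2j-1)}.$$

Put $v=\sigma w$, and let $\operatorname{Si}$ be the sine integral. Comparing power series gives $h(w^2)=\frac2{\pi\sigma}(v\operatorname{Si}v+\cos v)$.

For $\operatorname{Re}v>0$, we have $\frac\pi2-\operatorname{Si}v=\int_0^\infty\frac{\sin(v+t)}{v+t}dt$. Integrating by parts once, and then again, gives

$$v\operatorname{Si}v+\cos v-\frac{\pi v}2=v\int_0^\infty\frac{\cos(v+t)}{(v+t)^2}dt=-\frac{\sin v}v+2v\int_0^\infty\frac{\sin(v+t)}{(v+t)^3}dt .$$

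Since $|v+t|^2\ge|v|^2+t^2$, the last two expressions are bounded by $\frac\pi2e^{|\operatorname{Im}v|}$ and $\frac3{|v|}e^{|\operatorname{Im}v|}$ respectively. Taking the smaller bound, and using continuity,

$$|h(w^2)-w|\le\frac{3e^{\sigma|\operatorname{Im}w|}}{\sigma(1+\sigma|w|)}\qquad\text{for }\operatorname{Re}w\ge0.\tag{8}$$

The choice $w=\sqrt\lambda$ gives the bias bound.

For the variance we may assume $\lambda>0$. Since $|T_\sigma(y)|\le\cosh(\sigma\sqrt y)$, Lemma L1(iii) applies. Let $\zeta$ be a standard complex Gaussian variable, so that $E|\zeta|^{2j}=j!$. Parseval's identity on circles gives

$$E\big|h(\lambda+\sqrt\lambda\,\zeta)-\sqrt\lambda\big|^2=(h(\lambda)-\sqrt\lambda)^2+\sum_{j\ge1}\frac{\lambda^jh^{(j)}(\lambda)^2}{j!}\ge\operatorname{Var}T_\sigma(Y).$$

Let $w$ be a square root of $\lambda+\sqrt\lambda\,\zeta$ with $\operatorname{Re}w\ge0$. Then

$$|w-\sqrt\lambda|=\frac{\sqrt\lambda\,|\zeta|}{|w+\sqrt\lambda|}\le|\zeta|.$$

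Hence $|\operatorname{Im}w|\le|\zeta|$ and $1+\sqrt\lambda\le(1+|w|)(1+|\zeta|)$. By Eqn. 8 and $\sigma\ge1$,

$$|h(w^2)-\sqrt\lambda|^2\le2|\zeta|^2+\frac{18(1+|\zeta|)^2e^{2\sigma|\zeta|}}{1+\lambda}.$$

Finally, $2\sigma|\zeta|\le2\sigma^2+|\zeta|^2/2$, and $|\zeta|^2$ is exponential with mean 1. Taking expectations gives the variance bound. ■

### Proof of Lemma 7

Constants here depend only on $k$. Relabel the pixels so that $x_1\ge\dots\ge x_k\ge0$ and $x_j=0$ for $j>k$. Define

$$\Delta=\frac{\hat x-x}N,\qquad d_l=\sum_{j>l}|\Delta_j|,\qquad\xi_i=T(y_i)-\sqrt{\lambda_i},$$

$$\eta=\beta+\sqrt{\frac{\Lambda+V}N}+\frac{V\log(2m)}N.$$

It suffices to show that $d_0\le C\eta$ with probability at least $0.9$.

Let $\omega_\lambda(t)=t/\sqrt{\lambda+t}$, with $\omega_\lambda(0)=0$. This function is increasing in $t$ and non-increasing in $\lambda$. For $M\ge1$ and $u\ge-\lambda$,

$$\sqrt M\,\omega_\lambda(t)\le\omega_\lambda(Mt)\le M\omega_\lambda(t),\qquad\tfrac12\omega_\lambda(|u|)\le|\sqrt{\lambda+u}-\sqrt\lambda|\le\sqrt2\,\omega_\lambda(|u|).\tag{9}$$

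Divide the rows into $2^k$ classes according to their pattern on pixels $1,\dots,k$. Each class $\mathcal C$ has at least $2^{-k-1}N$ rows, which share a mean $\lambda_{\mathcal C}\le\Lambda$.

*Step 1: the noise.* For $\lambda\le\Lambda$,

$$\frac{\lambda+\eta}N\Big(2+\frac V{1+\lambda}\Big)\le\frac{2\Lambda+V+3V\eta}N\le5\eta^2 .$$

By Eqn. 6, the sum $N^{-1}\sum_{i\in\mathcal C}\xi_i$ therefore has standard deviation at most $\sqrt5\,\omega_{\lambda_{\mathcal C}}(\eta)$. Its mean is at most $3\omega_{\lambda_{\mathcal C}}(\eta)$ in absolute value. Also $|E\xi_i|\le3\sqrt\eta$ and $\operatorname{Var}\xi_i\le3V$ for every $i$.

Apply Chebyshev's inequality to each class, and Markov's inequality to Lemma L1(iv). With probability at least $0.9$,

$$\Big|\frac1N\sum_{i\in\mathcal C}\xi_i\Big|\le C\omega_{\lambda_{\mathcal C}}(\eta)\ \text{ for all }\mathcal C,\qquad\max_j\Big|\frac1N\sum_iB_{ij}\xi_i\Big|\le C\sqrt\eta.\tag{10}$$

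We work on this event.

Call a vector $v$ *admissible* if it sums to zero and $\hat x_j>0$ wherever $v_j>0$. Then $-v$ is a feasible direction at $\hat x$, so

$$\frac1N\sum_i\Big(\sqrt{\hat\lambda_i}-\sqrt{\lambda_i}-\xi_i\Big)(Bv)_i\le0.\tag{11}$$

*Step 2: flux outside the sources.* The vector $\Delta$ is admissible. Eqns. 10 and 11 give

$$\frac1N\sum_i\Big(\sqrt{\hat\lambda_i}-\sqrt{\lambda_i}\Big)(\hat\lambda_i-\lambda_i)\le C\sqrt\eta\,d_0 .$$

Every summand is non-negative. On the class $\mathcal C_0$ that blocks all $k$ pixels, the summand equals $\hat\lambda_i^{3/2}$. Since $\Delta_j\ge0$ for $j>k$, balance gives $N^{-1}\sum_{i\in\mathcal C_0}\hat\lambda_i\ge2^{-k-2}d_k$. By Jensen's inequality,

$$d_k^{3/2}\le C\sqrt\eta\,d_0.\tag{12}$$

*Step 3: from faint sources to bright ones.* Fix $2\le l\le k$, and put $t=d_l+\eta$ and $a=x_l/N$. We claim that $|\Delta_l|\le Ct$.

Let $v_j=\Delta_j$ for $2\le j\le l$, let $v_1=\Delta_1+\sum_{j>l}\Delta_j$, and let the other entries be zero. This vector sums to zero. It can fail to be admissible only if $\hat x_1=0<v_1$. In that case $d_l>x_1/N\ge\Lambda/k\ge|\Delta_l|/k$, and the claim holds. So assume that $v$ is admissible.

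On each class, $(Bv)_i$ has a common value $u_{\mathcal C}$, and

$$|\hat\lambda_i-\lambda_i-u_{\mathcal C}|=\Big|\sum_{j>l}(B_{ij}-B_{i1})\Delta_j\Big|\le t .$$

Let $\Gamma_{\mathcal C}$ be the contribution of $\mathcal C$ to the left side of Eqn. 11. Let $M\ge2$ be a large constant. There are three cases.

- Suppose $|u_{\mathcal C}|\ge Mt$. Then $\hat\lambda_i-\lambda_i$ has the sign of $u_{\mathcal C}$ and at least half its size. By Eqns. 9 and 10, for large enough $M$,
$$\Gamma_{\mathcal C}\ge\big(2^{-k-3}-CM^{-1/2}\big)|u_{\mathcal C}|\,\omega_{\lambda_{\mathcal C}}(|u_{\mathcal C}|)\ge2^{-k-4}|u_{\mathcal C}|\,\omega_{\lambda_{\mathcal C}}(t).$$
- Suppose $0<|u_{\mathcal C}|<Mt$. Then the class sees one of the pixels $1,\dots,l$, so $\lambda_{\mathcal C}\ge a$. Eqns. 9 and 10 give $\Gamma_{\mathcal C}\ge-Ct\,\omega_a(t)$.
- Suppose $u_{\mathcal C}=0$. Then $\Gamma_{\mathcal C}=0$.

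The class that sees only pixel $l$ among $1,\dots,k$ has $\lambda_{\mathcal C}=a$ and $u_{\mathcal C}=\Delta_l$. Therefore either $|\Delta_l|<Mt$, or Eqn. 11 gives

$$2^{-k-4}|\Delta_l|\,\omega_a(t)\le2^kCt\,\omega_a(t).$$

The claim holds in both cases.

*Step 4: conclusion.* Step 3 gives $d_{l-1}\le C(d_l+\eta)$ for $l=k,\dots,2$. Since $\Delta$ sums to zero, $d_0\le2d_1$. Thus $d_0\le C(d_k+\eta)$.

Eqn. 12 now gives $d_k^{3/2}\le C\sqrt\eta\,(d_k+\eta)$. Hence $d_k\le C\eta$, and so $d_0\le C\eta$. ■

### Proof of Theorem 8

Since $\mathcal E_k\ge\mathcal E_2$, the lower bounds follow from Lemma 1, Theorem 3(a) and Theorem 5 with $c=0$.

By Lemma L1(i), $T(y)=\sqrt y$ satisfies Eqn. 6 with $\beta=V=1$. Lemma 7 then gives the first upper bound.

For the stated $\sigma$, Lemma 6 gives $\beta\le8/\log N$ and $V\le CN^{1/4}$. Since $\log m\le\sqrt N$, we have $\sqrt{VN}+V\log m\le CN^{3/4}\le C'N/\log N$. Lemma 7 gives the second upper bound. ■

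### Proof of Proposition 9

Let $\theta=\Psi^Tx$ have support $S$, and put $D=\Psi^T(\hat x-x)$. The images $\hat x$ and $x$ have the same sum, so $\hat\lambda-\lambda=\tilde AD/(2\sqrt N)$.

The variables $\xi_i=\sqrt{y_i}-h_0(\lambda_i)$ are independent and centered. By Lemma L1(ii), they are sub-Gaussian with an absolute constant. A union bound gives $\|\tilde A^T\xi\|_\infty\le C_0\sqrt{\log m}$ with probability at least $1-2/m$.

All true and fitted means lie in $[0,\Lambda]$. On this interval, Jensen's inequality gives

$$h_0'(\lambda)=E\big(\sqrt{Y+1}-\sqrt Y\big)\ge E\frac1{2\sqrt{Y+1}}\ge\frac1{2\sqrt{\Lambda+1}}.$$

On the event above, the optimality condition for $\hat x$ yields

$$\begin{aligned}\frac{\|\tilde AD\|_2^2}{8N\sqrt{\Lambda+1}}&\le\sum_i\big(h_0(\hat\lambda_i)-h_0(\lambda_i)\big)(\hat\lambda_i-\lambda_i)\\&\le\frac{\xi^T\tilde AD}{2\sqrt N}+\rho\big(\|\theta\|_1-\|\theta+D\|_1\big)\le\frac\rho2\big(3\|D_S\|_1-\|D_{S^c}\|_1\big).\end{aligned}$$

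Thus $\|D_{S^c}\|_1\le3\|D_S\|_1$, and the restricted eigenvalue condition applies. Using $\|D_S\|_1\le\sqrt s\|D\|_2$, we obtain

$$\gamma_s\|D\|_2\le12\rho N\sqrt{s(\Lambda+1)}=12C_0\sqrt{(I+N)s\log m}.\ \blacksquare$$

## References

[1] A. Rajwade, K. S. Gurumoorthy, Two penalized estimators based on variance stabilization transforms for sparse compressive recovery with Poisson measurement noise, Signal Processing (2021).

[2] M. Duarte, M. Davenport, D. Takhar, J. Laska, T. Sun, K. Kelly, R. Baraniuk, Single-pixel imaging via compressive sampling, IEEE Signal Processing Magazine 25 (2008) 83–91.

[3] M. Raginsky, R. Willett, Z. Harmany, R. Marcia, Compressed sensing performance bounds under Poisson noise, IEEE Trans. Signal Processing 58 (2010) 3990–4002.

[4] F. J. Anscombe, The transformation of Poisson, binomial and negative-binomial data, Biometrika 35 (1948) 246–254.

[5] F.-X. Dupé, J. Fadili, J.-L. Starck, A proximal iteration for deconvolving Poisson noisy images using sparse representations, IEEE Trans. Image Processing 18 (2009) 310–321.

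[6] P. Bohra, D. Garg, K. S. Gurumoorthy, A. Rajwade, Variance-stabilization-based compressive inversion under Poisson or Poisson–Gaussian noise with analytical bounds, Inverse Problems 35 (2019).

[7] X. Jiang, G. Raskutti, R. Willett, Minimax optimal rates for Poisson inverse problems with physical constraints, IEEE Trans. Information Theory 61 (2015) 4458–4474.

[8] Y. Li, G. Raskutti, Minimax optimal convex methods for Poisson inverse problems under $\ell_q$-ball sparsity, IEEE Trans. Information Theory 64 (2018).

[9] X. J. Hunt, P. Reynaud-Bouret, V. Rivoirard, L. Sansonnet, R. Willett, A data-dependent weighted LASSO under Poisson noise, IEEE Trans. Information Theory 65 (2019).

[10] L. Brown, T. Cai, R. Zhang, L. Zhao, H. Zhou, The root–unroot algorithm for density estimation as implemented via wavelet block thresholding, Probab. Theory Related Fields 146 (2010).

[11] P. J. Humphrey, W. Liu, D. A. Buote, $\chi^2$ and Poissonian data: biases even in the high-count regime and how to avoid them, Astrophysical Journal 693 (2009).

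[12] J. W. Fowler, Maximum-likelihood fits to histograms for improved parameter estimation, arXiv:1312.5622.

[13] I. R. Harris, A. Basu, Hellinger distance as a penalized log likelihood, Comm. Statist. Simulation Comput. 23 (1994).

[14] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999).

[15] T. Cai, M. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Annals of Statistics 39 (2011).

[16] J. Jiao, K. Venkat, Y. Han, T. Weissman, Minimax estimation of functionals of discrete distributions, IEEE Trans. Information Theory 61 (2015).

[17] Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans. Information Theory 62 (2016).

[18] M. Mäkitalo, A. Foi, Optimal inversion of the Anscombe transformation in low-count Poisson image denoising, IEEE Trans. Image Processing 20 (2011).

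[19] Y. Polyanskiy, A. T. Suresh, Y. Wu, Sample complexity of population recovery, in: COLT, 2017.

[20] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

[21] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.

[22] P. Bickel, Y. Ritov, A. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Annals of Statistics 37 (2009).
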